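# Symmetrized Normalization/Clipping Removes the Bias of Differentially Private SGD in Likelihood Training

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-SGD and DP-NSGD bound the influence of a sample by clipping or normalizing its gradient. This moves their stationary points, and the usual remedy, a larger threshold, costs more noise. We show that the trade-off can be avoided for likelihood losses such as cross-entropy. Before clipping, we subtract the gradient at one label drawn from the current model. The privacy accounting is unchanged, and the true conditional distribution becomes an exact stationary point for every architecture and every threshold, including pure normalization.

For a class that contains identifiable exponential-family regressions and non-convex single-index models, the algorithm converges globally at every fixed threshold, with no moment assumption on the gradients. The privacy part of its parameter error is $\tilde{\mathcal O}(\sqrt d/(N\epsilon))$, as for bounded gradients. For general networks we prove an oracle inequality, and a gradient-norm bound whose bias term vanishes with the excess loss.

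We also determine what the bias does to the equilibria of the unmodified algorithms. A label of probability above one half is always predicted correctly. If every label has probability below one half, any prediction is an equilibrium for some model.

## 1 Introduction

Private classifiers and language models are usually trained by maximum likelihood. Given samples $\xi_i=(x_i,y_i)$ and a model $p_\theta(y|x)$, one minimizes

$$\frac1N\sum_{i=1}^N\ell(\theta;x_i,y_i),\qquad \ell(\theta;x,y)=-\log p_\theta(y|x),\qquad\theta\in\mathbb R^d .$$

Differential privacy (DP) is obtained by rescaling each per-sample gradient $g^{(i)}$ and adding Gaussian noise $z$:

$$\theta^+=\theta-\eta\Big(\frac1N\sum_i\omega(\|g^{(i)}\|)\,g^{(i)}+z\Big),\qquad \omega(t)=\frac1{\max\{r,t\}}\ \text{ or }\ \omega(t)=\frac1{r+t}. \tag{1}$$

The first weight gives DP-SGD [1] with threshold $r$, after rescaling the learning rate. The second gives DP-NSGD [2, 3] with regularizer $r$. We call $r$ the threshold in both cases.

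Both weights introduce bias. Yang, Zhang, Chen and Liu [2] analyze gradient noise bounded by $\tau_0$. They require $r$ to exceed $\tau_0$, and their bound for DP-NSGD retains a term of order $\tau_0^2/r$ however large $N$ is. Symmetric gradient noise would remove the bias [3, 4], but they regard that assumption as unrealistic. They also observe that a small $r$ harms the loss of normalized SGD while barely changing its accuracy, and ask for an explanation.

For likelihood losses, the algorithm can create the symmetry itself. Draw $y'\sim p_\theta(\cdot|x)$ and use in (1) the vector

$$D=\nabla\ell(\theta;x,y)-\nabla\ell(\theta;x,y'). \tag{2}$$

The second term has mean zero, so $D$ estimates the same gradient. When the model is correct, $y$ and $y'$ are exchangeable, so $D$ is symmetric. In a softmax network, the only change is to back-propagate $e_{y'}-e_y$ in place of $p-e_y$. We call the method DP-SymSGD.

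Our contributions are the following.

- For monotone models, DP-SymSGD converges to the true parameter at every fixed $r\ge0$. No Lipschitz constant, smoothness constant or moment bound is needed (Theorem 3.2).
- For arbitrary networks we prove an oracle inequality for the excess loss (Theorem 3.4). Under the smoothness condition of [2], the bias term is proportional to the square root of the excess loss (Theorem 3.5). Under gradient domination, a sufficiently large constant threshold removes it (Corollary 3.6).
- We answer the question of [2] about accuracy at the level of equilibria (Theorem 3.7). We also show that symmetry is necessary for being unbiased on all architectures (Theorem 3.8).

Section 2 gives the setting, Section 3 the results and Section 4 examples. Proofs are in the appendices.

**Table 1.** Ways of handling the bias. Here $f$ is the excess log-loss. Our rows concern likelihood losses, and the other rows concern general losses.

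| Method | Condition | Threshold | Cost of the bias |
|---|---|---|---|
| DP-NSGD [2] | noise bounded by $\tau_0$ | $r>\tau_0$ | floor $\tau_0^2/r$ |
| DP-SGD [2] | noise bounded by $\tau_0$ | $r>2\tau_0$ | none |
| Clipped SGD [5] | variance $v^2$ | any | floor $\min\{v,v^2/r\}$ |
| Heavy-tailed DP methods [6, 7] | $k$-th moment | grows with $N$ | slower rate |
| **Theorem 3.2** | monotone model, no moments | any | none |
| **Theorem 3.5** | $(L_0,L_1)$-smooth, dispersion $\tau$ | any | $\tau\sqrt f$ |

## 2 Problem Setup

### 2.1 Notations

The samples are i.i.d. from a distribution $P$. Its conditional label density, with respect to a fixed $\sigma$-finite measure, is $\pi(y|x)$. The density $p_\theta(y|x)$ is positive and continuously differentiable in $\theta$. Parameters lie in a closed convex set $\Theta$, and $\|\cdot\|$ is the Euclidean norm. The excess log-loss is

$$f(\theta)=\mathbb E_x\,\mathrm{KL}_x(\theta),\qquad \mathrm{KL}_x(\theta)=\mathrm{KL}\big(\pi(\cdot|x)\,\|\,p_\theta(\cdot|x)\big).$$

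The error of the model in the log-odds of two labels is

$$\Delta_\theta(x,y,y')=\log\frac{p_\theta(y'|x)\,\pi(y|x)}{p_\theta(y|x)\,\pi(y'|x)} .$$

The vector (2) is then $D_\theta=\nabla\Delta_\theta$. Expectations involving $y'$ take $(x,y)\sim P$ and, independently given $x$, $y'\sim p_\theta(\cdot|x)$. The mean update direction is

$$V(\theta)=\mathbb E\big[\omega(\|D_\theta\|)D_\theta\big].$$

Here $\omega$ is either weight in (1), and the zero vector is always mapped to zero.

**Definition 2.1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathbb D)\in E]\le e^\epsilon\Pr[\mathcal M(\mathbb D')\in E]+\delta$ for all events $E$ and all datasets $\mathbb D,\mathbb D'$ that differ in one record.

Throughout, $N\ge3$, $0<\epsilon\le1$ and $0<\delta\le1/N$. Rates are expressed through

$$\alpha=\max\left\{\frac{\sqrt{d\log(1/\delta)}}{N\epsilon},\ \frac{(d\log(1/\delta))^{1/4}}{\sqrt N}\right\}.$$

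The first entry is the cost of privacy. The second appears because our guarantees concern the population loss.

### 2.2 Assumptions on the Model

The two assumptions below are used in separate theorems.

**Assumption 2.2 (Monotone model).** The set $\Theta$ has finite diameter $R$, and $\pi=p_{\theta^*}$ for some $\theta^*\in\Theta$. Moreover:

1. For $\theta\in\Theta$, we have $\Delta_\theta\langle D_\theta,\theta-\theta^*\rangle>0$ whenever $\Delta_\theta\ne0$.
2. For $\theta\ne\theta^*$, we have $\Pr[\Delta_\theta\ne0]>0$. For $v\ne0$, we have $\Pr[\langle v,D_{\theta^*}\rangle\neq0]>0$.

The second condition is identifiability. The first holds for every log-linear model $p_\theta(y|x)\propto q(y|x)e^{\langle\theta,\phi(x,y)\rangle}$, because there $\Delta_\theta=\langle D_\theta,\theta-\theta^*\rangle$. This covers softmax, Gaussian and Poisson regression with arbitrary features. It also holds for binary models $p_\theta(1|x)=F(\langle\theta,x\rangle)$ with $F'>0$, whose loss need not be convex.

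**Assumption 2.3 (Smoothness and dispersion).** We have $\Theta=\mathbb R^d$ and $\nabla f(\theta)=\mathbb E D_\theta$. There are $L_0,\lambda>0$ and $L_1,\tau\ge0$ such that, for all $\theta,\theta'$,

$$\|\nabla f(\theta)-\nabla f(\theta')\|\le(L_0+L_1\|\nabla f(\theta)\|)\|\theta-\theta'\|,$$

$$\mathbb E\big\|\lambda\,\omega(\|D_\theta\|)D_\theta-D_\theta\big\|^2\le\tau^2 .$$

The identity for $\nabla f$ asks that we may differentiate under the integrals. The smoothness condition is the one in [2]. Two choices of the scale $\lambda$ are useful.

- With $\lambda=r>0$, one may take $\tau^2=r^{-\nu}\sup_\theta\mathbb E\|D_\theta\|^{2+\nu}$ for any $\nu\in(0,2]$.
- With $r=0$, the last expectation equals $\mathbb E[(\|D_\theta\|-\lambda)^2\mathbf 1_{D_\theta\ne0}]$. So $\tau$ is small when the nonzero norms concentrate, however large they are.

### 2.3 More Related Works

**Clipping bias.** Chen et al. [4] identified symmetry as the property that makes clipping harmless, and Bu et al. [3] assume it for normalization. Koloskova et al. [5] proved that the floor in Table 1 is unavoidable for clipped SGD on general losses. Song et al. [8] showed that clipped softmax gradients need not be the gradient of any function. Error feedback [9] removes the bias for bounded gradients, at the cost of a hidden state and a different privacy analysis. Xu et al. [10] mitigate it by adapting the clipping geometry.

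Under a $k$-th moment bound alone, the privacy cost for strongly convex losses has order $(\sqrt d/(N\epsilon))^{2-2/k}$ [7]. Our faster rates are consistent with this because they use the likelihood structure.

**Symmetrization and robust estimation.** The difference (2) is the classical stochastic maximum likelihood gradient [11]. Conditioning on an unordered pair, as in Lemma A.1, is the idea behind pairwise conditional likelihood [12]. Armacki et al. [13] symmetrize the noise of nonlinear SGD using gradients at a reference point.

Künsch, Stefanski and Carroll [14] obtain bounded, conditionally unbiased scores for generalized linear models through an implicitly defined centering term. Private bounded-influence estimation is studied in [15]. Undoing a weighted fit afterwards goes back to Windham [16], and majority conditions are familiar from multiclass hinge losses [17].

Our contribution is to clip after taking the difference (2), and to prove the global guarantees that follow.

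## 3 Symmetrized Gradient Descent with Perturbation

### 3.1 The Algorithm and Its Privacy Guarantee

**Algorithm 1 (DP-SymSGD).**

*Input:* $\theta_0\in\Theta$, a threshold $r\ge0$, a horizon $S>0$ and a number of steps $T\ge\alpha^{-2}$.

Set $\eta=S/T$ and $\sigma=4\alpha\sqrt{T/d}$. For $k=0,\dots,T-1$:

1. For each $i$, draw $y_i'\sim p_{\theta_k}(\cdot|x_i)$ and set $D^{(i)}=\nabla\ell(\theta_k;x_i,y_i)-\nabla\ell(\theta_k;x_i,y_i')$.
2. Draw $z_k\sim\mathcal N(0,\sigma^2I_d)$ and set $U_k=\frac1N\sum_i\omega(\|D^{(i)}\|)D^{(i)}+z_k$.
3. Let $\theta_{k+1}$ be the projection of $\theta_k-\eta U_k$ onto $\Theta$.

**Lemma 3.1 (Privacy Guarantee).** The sequence of iterates is $(\bar\epsilon,\delta)$-DP, where $\bar\epsilon=\sqrt{d\log(1/\delta)}/(N\alpha)\le\min\{\epsilon,\alpha\}$.

This requires no assumption on the data. Once the sampling seeds are fixed, each record contributes a vector of norm at most one that depends only on that record and the iterate. Mini-batch accountants for DP-SGD therefore apply as well. We analyze full batches for brevity.

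### 3.2 Convergence Guarantee for Monotone Models

**Theorem 3.2.** Suppose $P$ satisfies Assumption 2.2, and fix any $r\ge0$. Then

$$\mu:=\inf_{\theta\in\Theta\setminus\{\theta^*\}}\frac{\langle V(\theta),\theta-\theta^*\rangle}{\|\theta-\theta^*\|^2}>0 .$$

Run Algorithm 1 with $T\ge\mu S$ on i.i.d. samples from any distribution within total variation distance $\kappa$ of $P$. Then

$$\mathbb E\|\theta_T-\theta^*\|^2\le R^2e^{-\mu S}+\frac{17S\alpha^2}{\mu}+\frac{90\alpha^2+8\kappa^2}{\mu^2}.$$

Since $\alpha^2\ge1/N$, we obtain the following.

**Corollary 3.3.** With $\kappa=0$ and $S=\mu^{-1}\log N$,

$$\mathbb E\|\theta_T-\theta^*\|^2=\mathcal O\big((R^2+\mu^{-2}\log N)\,\alpha^2\big).$$

For a fixed model and distribution, the choice $S=\log^2N$ gives $\mathcal O(\alpha^2\log^2N)$ as $N\to\infty$. This horizon requires no knowledge of the problem.

The threshold affects the constant $\mu$, but neither the limit nor the rate. The only term that survives as $\alpha\to0$ is the misspecification $\kappa$.

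*Proof sketch.* Exchanging $y$ and $y'$ flips the sign of $D_\theta$ and preserves its weight. Averaging over the two orders gives

$$\langle V(\theta),\theta-\theta^*\rangle=\mathbb E\Big[\omega(\|D_\theta\|)\,\langle D_\theta,\theta-\theta^*\rangle\tanh\frac{\Delta_\theta}{2}\Big]. \tag{3}$$

The integrand is nonnegative for every pair of labels. No choice of weights can therefore reverse its sign, and the distance to $\theta^*$ serves as a potential. ∎

### 3.3 Convergence Guarantees for General Networks

Our first result needs neither assumption. Fix a comparator $u\in\Theta$ and define

$$\zeta(x)=\sup\big|\Delta_\theta+\langle D_\theta,u-\theta\rangle\big|,\qquad G_+(x)=\sup\|D_\theta\|,\qquad G_-(x)=\inf\|D_\theta\|.$$

The extrema are over $\theta\in\Theta$ and $y\ne y'$. Thus $\zeta$ is the log-odds error at $u$ of the linearized models. If $D_\theta$ is $\beta$-Lipschitz in $\theta$ and $\Theta$ has diameter $R$, then $\zeta\le\sup_{y,y'}|\Delta_u|+\beta R^2/2$.

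**Theorem 3.4.** Suppose $\Theta$ has diameter $R$, $\pi>0$, and $r+G_-(x)>0$ almost surely. With $S=R/\alpha$, for every $u\in\Theta$,

$$\frac1T\sum_{k<T}\mathbb E\left[\frac{\mathrm{KL}_x(\theta_k)}{r+G_+(x)}\right]\le32R\alpha+\mathbb E\left[\frac{\zeta(x)^2}{r+G_-(x)}\right],$$

where $x$ is a fresh input.

In particular, take a sequence of models with $G_+$ uniformly bounded, $\mathbb E\zeta^2\to0$ and $R\alpha\to0$. For any fixed $r>0$, the expected excess loss of a random iterate tends to zero. By Pinsker's inequality, its classification error tends to the Bayes error.

We next turn to the gradient norm.

**Theorem 3.5.** Under Assumption 2.3, let $f_0=f(\theta_0)>0$ and $S=\alpha^{-1}\sqrt{f_0/L_0}$. Then

$$\frac1T\sum_{k<T}\mathbb E\|\nabla f(\theta_k)\|^2\le19\lambda\alpha\sqrt{L_0f_0}+\lambda^2\alpha^2\Big(180+\frac{289L_1^2f_0}{L_0}\Big)+\frac{4\tau^2}{T}\sum_{k<T}\mathbb Ef(\theta_k).$$

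When the privacy entry of $\alpha$ dominates, the first term gives the rate $\sqrt[4]{d\log(1/\delta)/(N^2\epsilon^2)}$ of [2]. The bias term now carries the excess loss as a factor, so gradient domination can absorb it.

**Corollary 3.6.** Under Assumption 2.3, suppose that $\|\nabla f\|^2\ge2\gamma f$ everywhere and $\tau^2\le\gamma/4$, for some $\gamma>0$. With $S=(2\lambda/\gamma)\log N$ and $T\ge\log N$,

$$\mathbb Ef(\theta_T)=\mathcal O\Big(\frac{f_0}N+\frac{\lambda^2\alpha^2}{\gamma}+\frac{\lambda^2L_0\alpha^2\log N}{\gamma^2}+\frac{\lambda^4L_1^2\alpha^4\log^2N}{\gamma^3}\Big).$$

If a $(2+\nu)$-th moment of $D_\theta$ is uniformly bounded, the condition on $\tau$ holds for a threshold independent of $N$. Heavy tails then do not slow the rate, even for non-convex models.

### 3.4 On the Biases from Normalization and Clipping

Consider a softmax network with $K$ labels, and let $r>0$. Fix an input, with true label distribution $\pi$, prediction $p$ and logit Jacobian $J\in\mathbb R^{K\times d}$. The gradient for label $y$ is $g_y=J^\top(p-e_y)$. Call the unmodified algorithm (1) *balanced* at this input if

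$$\sum_y\pi_y\,\omega(\|g_y\|)\,(p-e_y)=0. \tag{4}$$

Balance at every input makes the mean update vanish. The converse holds when there are finitely many inputs and their stacked Jacobian has full row rank.

**Theorem 3.7.** For either weight in (1) and every $r>0$:

1. Balance is equivalent to $\pi_y\propto p_y/\omega(\|g_y\|)$.
2. If (4) holds and $\pi_y>1/2$, then $p_y>1/2$. A network balanced at every input has at most twice the Bayes error. It attains the Bayes error if every input has such a majority label.
3. Suppose $0<\pi_y<1/2$ for all $y$. For every positive probability vector $p$, there is a Jacobian of rank $K$ for which (4) holds.

So an expressive network at equilibrium keeps its accuracy on unambiguous inputs, whatever $r$ is. On ambiguous inputs its prediction can be arbitrary. Part 1 recovers $\pi$ from a balanced model by post-processing, at no privacy cost.

Symmetrization removes the distortion, and a rule that works for all Jacobians must symmetrize.

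**Theorem 3.8.** Let $r>0$.

1. For every $J$ and all positive $\pi,p$, draw $y\sim\pi$ and $y'\sim p$ independently. Then $\mathbb E[\omega(\|J^\top(e_{y'}-e_y)\|)(e_{y'}-e_y)]=0$ if and only if $p=\pi$.
2. Let $Z\in\mathbb R^K$ be a finitely supported random vector. If $\mathbb E[\omega(\|J^\top Z\|)Z]=0$ for every $J$, then $Z$ and $-Z$ have the same law.

## 4 Examples

**A biased coin.** Let $\pi(1)=3/4$, and let the model have one logit, with $p=p_\theta(1)$. At the equilibrium of DP-NSGD, Theorem 3.7 gives $p>1/2$ and

$$1-p=\frac{r}{4r+2p}\le r .$$

The accuracy is optimal for every $r$, while the excess loss is at least $\frac14\log(1/r)-\log2$. This is the pattern reported in [2]. For DP-SymSGD we have $D\in\{0,\pm1\}$, so $V=\omega(1)\nabla f$ exactly.

**Product distributions.** Let $p_\theta(y)\propto e^{\langle\theta,y\rangle}$ on $\{\pm1\}^d$, with $\Theta=[-1,1]^d$. Here $\|D\|\le2\sqrt d$. By (3) and Lemma A.1,

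$$\langle V(\theta),\theta-\theta^*\rangle\ge\frac{\sum_j(\theta_j-\theta_j^*)(\tanh\theta_j-\tanh\theta_j^*)}{r+2\sqrt d},\qquad\text{so}\qquad\mu\ge\frac{0.4}{r+2\sqrt d}.$$

For every $r\in[0,\sqrt d]$, the squared error is $\tilde{\mathcal O}(d\alpha^2)$. Its privacy part, $\tilde{\mathcal O}(d^2/(N^2\epsilon^2))$, matches the fingerprinting lower bound [18] up to logarithms.

**Poisson regression.** Let $y\sim\mathrm{Poisson}(e^{\langle\theta^*,x\rangle})$, where the law of $x$ is not supported on a proper subspace. The gradients are skewed and unbounded, and may have no finite moment. Theorem 3.2 still applies at every $r\ge0$.

## 5 Concluding Remarks

One sampled label per record ties the bias of clipping and normalization to the error of the model. The threshold no longer has to grow with the sample size.

The results have limits. They concern likelihood losses, and some bias remains under misspecification. The sampling entry of $\alpha$ carries a factor $d^{1/4}$ that we do not claim is optimal. Theorem 3.7 describes equilibria without asserting that the unmodified algorithms reach them. We have run no experiments, and the practical effect of the added sampling variance remains to be measured.

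## A Prerequisite Lemmas

**Lemma A.1 (Exchanging the labels).** Fix $x$ and $\theta$. Draw $y\sim\pi=\pi(\cdot|x)$ and $y'\sim p=p_\theta(\cdot|x)$ independently, and write $\Delta=\Delta_\theta(x,y,y')$.

1. If $b(y,y')=-b(y',y)$ is integrable, then $\mathbb Eb=\mathbb E[b\tanh(\Delta/2)]$.
2. If $\pi>0$, then $\mathbb E[\Delta\tanh(\Delta/2)]=\mathrm{KL}(\pi\|p)+\mathrm{KL}(p\|\pi)$.
3. $\mathbb E\tanh^2(\Delta/2)\le2\,\mathrm{KL}(\pi\|p)$.

*Proof.* Put $A(y,y')=\pi(y)p(y')$ and $B(y,y')=A(y',y)$. Then $\tanh(\Delta/2)=(A-B)/(A+B)$, with $\tanh(\pm\infty)=\pm1$. A symmetric function has the same integral against $A$ and $B$, and an antisymmetric function has opposite integrals. Since $b\tanh(\Delta/2)$ is symmetric,

$$\mathbb Eb=\tfrac12\int b\,(A-B)=\tfrac12\int b\tanh(\Delta/2)\,(A+B)=\mathbb E[b\tanh(\Delta/2)].$$

In the same way,

$$\mathbb E[\Delta\tanh(\Delta/2)]=\tfrac12\int(A-B)\log\frac AB=\tfrac12\big(\mathrm{KL}(A\|B)+\mathrm{KL}(B\|A)\big).$$

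Part 2 follows from additivity of KL over product measures. Finally,

$$\mathbb E\tanh^2(\Delta/2)=\tfrac12\int\frac{(A-B)^2}{A+B}\le\int(\sqrt A-\sqrt B)^2=2-2\Big(\int\sqrt{\pi p}\Big)^2 .$$

Jensen's inequality gives $(\int\sqrt{\pi p})^2\ge e^{-\mathrm{KL}(\pi\|p)}\ge1-\mathrm{KL}(\pi\|p)$, which proves part 3. ∎

Let $\mathbb E_k$ denote expectation conditional on the dataset and the iterates up to $\theta_k$. Put

$$s=17S\alpha^2.$$

**Lemma A.2 (One step).** Let the samples be i.i.d. from any distribution, and let $V$ be its mean update direction. Then $\mathbb E_kU_k=V(\theta_k)+W_k$, where

$$\mathbb E\|W_k\|^2\le45\alpha^2\qquad\text{and}\qquad\eta\,\mathbb E_k\|U_k\|^2\le s .$$

*Proof.* The second bound follows from $\mathbb E_k\|U_k\|^2\le1+d\sigma^2=1+16T\alpha^2\le17T\alpha^2$.

The first uses the standard replace-one argument that privacy implies generalization. Define

$$a_i(\theta)=\mathbb E_{y'}\big[\omega(\|D_\theta\|)D_\theta\,\big|\,\xi_i\big]-V(\theta),\qquad W^{(i)}(\theta)=\frac1N\sum_{j\ne i}a_j(\theta).$$

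Then $\|a_i\|\le2$ and $W_k=\frac1N\sum_ia_i(\theta_k)$. Set $M^2=\mathbb E\|W_k\|^2$ and $X_i=\langle a_i(\theta_k),W^{(i)}(\theta_k)\rangle\in[-4,4]$. Expanding the square gives

$$M^2\le\frac4N+\frac1N\sum_i\mathbb EX_i .$$

Let $\theta_k'$ be the iterate obtained when $\xi_i$ is replaced in the input by an independent copy. Set $X_i'=\langle a_i(\theta_k'),W^{(i)}(\theta_k')\rangle$.

The sample $\xi_i$ is independent of $\theta_k'$ and the other samples, so $\mathbb EX_i'=0$. Also, $W^{(i)}(\theta_k')$ has the same law as $W^{(i)}(\theta_k)$. Hence

$$\mathbb E(X_i')_+=\mathbb E(X_i')_-=\tfrac12\mathbb E|X_i'|\le M+2/N .$$

Condition on all samples, apply Lemma 3.1 and integrate tail probabilities. This gives

$$\mathbb E(X_i)_+\le e^{\bar\epsilon}\,\mathbb E(X_i')_++4\delta,\qquad\mathbb E(X_i)_-\ge e^{-\bar\epsilon}\,\mathbb E(X_i')_--4\delta .$$

As $\bar\epsilon\le1$, we have $e^{\bar\epsilon}-e^{-\bar\epsilon}\le3\bar\epsilon$, so $\mathbb EX_i\le3\bar\epsilon(M+2/N)+8\delta$. Therefore $M^2\le18/N+3\bar\epsilon M$. This implies $M^2\le36/N+9\bar\epsilon^2\le45\alpha^2$. ∎

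Projection onto $\Theta$ is non-expansive. So Lemma A.2 gives, for every $u\in\Theta$,

$$\mathbb E_k\|\theta_{k+1}-u\|^2\le\|\theta_k-u\|^2-2\eta\langle V(\theta_k)+W_k,\theta_k-u\rangle+\eta s. \tag{5}$$

## B Proofs for DP-SymSGD

### B.1 Proof of Theorem 3.2

**Positivity of $\mu$.** The function $\omega(\|D_\theta\|)\langle D_\theta,\theta-\theta^*\rangle$ is bounded and antisymmetric, so Lemma A.1 gives (3). The integrand in (3) is nonnegative by Assumption 2.2. Since $\omega(t)\ge1/(1+r+t)$,

$$\langle V(\theta),\theta-\theta^*\rangle\ge\int I_\theta,\qquad I_\theta=\pi(y|x)\,p_\theta(y'|x)\,\frac{\langle D_\theta,\theta-\theta^*\rangle\tanh(\Delta_\theta/2)}{1+r+\|D_\theta\|}\ge0 .$$

The integral is against the law of $x$ and the base measure on label pairs. This measure does not depend on $\theta$.

Suppose $\mu=0$. Then $\int I_{\vartheta_n}/\|\vartheta_n-\theta^*\|^2\to0$ along some sequence $\vartheta_n\in\Theta\setminus\{\theta^*\}$. By compactness we may assume that $\vartheta_n\to\bar\theta$ and $(\vartheta_n-\theta^*)/\|\vartheta_n-\theta^*\|\to v$.

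If $\bar\theta\ne\theta^*$, Fatou's lemma gives $I_{\bar\theta}=0$ almost everywhere. Condition 1 of the assumption then forces $\Delta_{\bar\theta}=0$ almost everywhere, which contradicts condition 2.

If $\bar\theta=\theta^*$, we use $\Delta_{\theta^*}=0$ to get the pointwise limit

$$\frac{I_{\vartheta_n}}{\|\vartheta_n-\theta^*\|^2}\to\pi(y|x)\,\pi(y'|x)\,\frac{\langle D_{\theta^*},v\rangle^2}{2(1+r+\|D_{\theta^*}\|)} .$$

Fatou's lemma forces $\langle D_{\theta^*},v\rangle=0$ almost everywhere, which again contradicts condition 2.

**The rate.** The mean update direction of the sampling distribution differs from that of $P$ by at most $2\kappa$, since both average vectors of norm at most one. Write $\rho_k=\|\theta_k-\theta^*\|$. By (5) and Young's inequality,

$$\begin{aligned}\mathbb E_k\rho_{k+1}^2&\le(1-2\eta\mu)\rho_k^2+2\eta\rho_k(\|W_k\|+2\kappa)+\eta s\\&\le(1-\eta\mu)\rho_k^2+\frac\eta\mu\big(2\|W_k\|^2+8\kappa^2\big)+\eta s .\end{aligned}$$

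Take expectations and apply Lemma A.2. Since $\eta\mu\le1$, iterating gives

$$\mathbb E\rho_T^2\le R^2e^{-\mu S}+\frac{90\alpha^2+8\kappa^2}{\mu^2}+\frac s\mu.\qquad∎$$

### B.2 Proof of Theorem 3.4

Assume the right-hand side is finite. By the definition of $\zeta$, for $y\ne y'$ we can write $\langle D_\theta,\theta-u\rangle=\Delta_\theta-c$ with $|c|\le\zeta(x)$. Put $t=|\Delta_\theta|/2$. Then

$$(\Delta_\theta-c)\tanh\frac{\Delta_\theta}2-\frac{\Delta_\theta}2\tanh\frac{\Delta_\theta}2\ \ge\ (t-\zeta)\tanh t\ \ge\ -t(\zeta-t)_+\ \ge\ -\frac{\zeta^2}4 .$$

Pairs with $y=y'$ contribute nothing. For all other pairs,

$$\frac1{r+G_+(x)}\le\omega(\|D_\theta\|)\le\frac2{r+G_-(x)}.$$

Parts 1 and 2 of Lemma A.1 therefore give, for every $\theta\in\Theta$,

$$\langle V(\theta),\theta-u\rangle\ge\frac12\,\mathbb E\frac{\mathrm{KL}_x(\theta)}{r+G_+(x)}-\frac12\,\mathbb E\frac{\zeta(x)^2}{r+G_-(x)} .$$

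Summing (5) over $k$, with $S=R/\alpha$, gives

$$\frac1T\sum_{k<T}\mathbb E\langle V(\theta_k),\theta_k-u\rangle\le\frac{R^2}{2S}+\frac s2+\sqrt{45}\,R\alpha\le16R\alpha .$$

The last two displays prove the theorem. ∎

### B.3 Proofs of Theorem 3.5 and Corollary 3.6

The vector $b=\lambda\omega(\|D_\theta\|)D_\theta-D_\theta$ is antisymmetric in the labels. Parts 1 and 3 of Lemma A.1 and the Cauchy–Schwarz inequality give the bias bound

$$\|\lambda V(\theta)-\nabla f(\theta)\|=\big\|\mathbb E[b\tanh(\Delta_\theta/2)]\big\|\le\tau\sqrt{2f(\theta)} . \tag{6}$$

Write $f_k=f(\theta_k)$ and $n_k=\|\nabla f(\theta_k)\|$. Integrating the smoothness condition along the step and using Lemma A.2,

$$\mathbb E_kf_{k+1}\le f_k-\eta\langle\nabla f(\theta_k),V(\theta_k)+W_k\rangle+\frac{\eta s}2(L_0+L_1n_k).$$

Set $Q_k=\tau\sqrt{2f_k}+\lambda\|W_k\|+\lambda L_1s/2$. By (6),

$$\frac{2\lambda}\eta(f_k-\mathbb E_kf_{k+1})\ge2n_k^2-2n_kQ_k-\lambda L_0s\ge n_k^2-Q_k^2-\lambda L_0s .$$

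We have $Q_k^2\le4\tau^2f_k+4\lambda^2\|W_k\|^2+\lambda^2L_1^2s^2$. By induction every $\mathbb Ef_k$ is finite, and

$$\frac{2\lambda}\eta\,\mathbb E(f_k-f_{k+1})\ge\mathbb En_k^2-4\tau^2\,\mathbb Ef_k-\Gamma,\qquad\Gamma=180\lambda^2\alpha^2+\lambda L_0s+\lambda^2L_1^2s^2 . \tag{7}$$

For Theorem 3.5, average (7) over $k$. Since $f\ge0$, the averaged left-hand side is at most $2\lambda f_0/S=2\lambda\alpha\sqrt{L_0f_0}$. Substituting $s=17\alpha\sqrt{f_0/L_0}$ gives the stated bound.

For Corollary 3.6, the hypotheses give $n_k^2-4\tau^2f_k\ge\gamma f_k$. So (7) becomes

$$\mathbb Ef_{k+1}\le\Big(1-\frac{\eta\gamma}{2\lambda}\Big)\mathbb Ef_k+\frac{\eta\Gamma}{2\lambda}.$$

Here $\eta\gamma/(2\lambda)=(\log N)/T\le1$. Iterating gives $\mathbb Ef_T\le f_0/N+\Gamma/\gamma$. Substituting $s=34\lambda\alpha^2(\log N)/\gamma$ finishes the proof. ∎

## C Proofs for the Equilibria

### C.1 Proof of Theorem 3.7

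**Part 1.** Coordinate $y$ of (4) reads $\pi_y\omega(\|g_y\|)=p_y\sum_j\pi_j\omega(\|g_j\|)$. This is the stated proportionality.

**Part 2.** Suppose $p_y\le1/2$. Since $\sum_jp_jg_j=0$, we have both

$$rp_y\le\sum_{j\ne y}rp_j\qquad\text{and}\qquad p_y\|g_y\|\le\sum_{j\ne y}p_j\|g_j\| .$$

Add these inequalities for normalization, or take their maximum for clipping. In either case,

$$\frac{p_y}{\omega(\|g_y\|)}\le\sum_{j\ne y}\frac{p_j}{\omega(\|g_j\|)},$$

so $\pi_y\le1/2$ by part 1.

The prediction is therefore Bayes optimal at inputs with a majority label. At every other input the Bayes error is at least $1/2$, which gives the factor two.

**Part 3.** Set $l_y=\Lambda\pi_y-rp_y$ for normalization and $l_y=\Lambda\pi_y$ for clipping. Choose $\Lambda$ so large that $l_y>rp_y$ and $l_y<\sum_{j\ne y}l_j$ for all $y$. Call a family $(v_y)$ a polygon if $\|v_y\|=l_y$ and $\sum_yv_y=0$. By the strict polygon inequalities, a planar polygon exists whose sides are not all parallel.

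We claim that some polygon has rank $K-1$. The Gram matrices of polygons form a convex set. So the kernel of one with maximal rank lies in the kernel of every other.

Suppose this kernel contains a nonconstant vector $t$. In the planar polygon, there are $y,j$ with $t_y\ne t_j$ and $v_y,v_j$ not parallel, since otherwise all sides would be parallel. Reflect $v_y$ and $v_j$ in the line spanned by their sum. The result is again a polygon, and $\sum_it_iv_i$ changes by $(t_y-t_j)(v_y'-v_y)\ne0$. But both sums must vanish, and this contradiction proves the claim.

Take a polygon of rank $K-1$ in $\mathbb R^K$ and a unit vector $b$ orthogonal to it. Let row $y$ of $J$ be $b-v_y/p_y$.

A linear relation among the rows must have coefficients that sum to zero and are proportional to $p$. It is therefore trivial, and $J$ has rank $K$. Finally, $g_y=J^\top(p-e_y)=v_y/p_y$, so $p_y/\omega(\|g_y\|)=\Lambda\pi_y$. Part 1 gives (4). ∎

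### C.2 Proof of Theorem 3.8

**Part 1.** If $p=\pi$, exchangeability makes the expectation zero. Conversely, take its inner product with the vector $(\log(p_j/\pi_j))_j$. By Lemma A.1, the result is

$$\mathbb E\big[\omega(\|D\|)\,\Delta\tanh(\Delta/2)\big].$$

This is positive unless $\Delta\equiv0$, that is, unless $p=\pi$.

**Part 2.** Group the nonzero support points into pairs $\pm z$. Choose $a\in\mathbb R^K$ so that the numbers $c_z=|\langle a,z\rangle|$ are positive and distinct for distinct pairs. Let $J$ have first column $ta$ and all other columns zero. For every $t>0$,

$$\sum_{\text{pairs}}\omega(tc_z)\,\big(\Pr[Z=z]-\Pr[Z=-z]\big)\,z=0 .$$

The functions $t\mapsto\omega(tc_z)$ are linearly independent. For normalization they are rational with distinct poles, and for clipping they have kinks at distinct points. Every coefficient therefore vanishes. ∎

## D Proof for Privacy Guarantee

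We use three facts about zero-concentrated DP (zCDP) from [19].

- Adding $\mathcal N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $c$ is $c^2/(2\sigma^2)$-zCDP.
- The parameters add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

*Proof of Lemma 3.1.* Generate each $y_i'$ from $(\theta_k,x_i)$ and an independent seed, and condition on all seeds. Given the previous iterates, the average in step 2 has sensitivity at most $2/N$. The trajectory is therefore $\rho$-zCDP with

$$\rho=\frac{2T}{N^2\sigma^2}=\frac d{8N^2\alpha^2}=\frac{\bar\epsilon^2}{8\log(1/\delta)} .$$

The two entries in the definition of $\alpha$ give $\bar\epsilon\le\epsilon$ and $\bar\epsilon\le\alpha$, respectively. Since $\bar\epsilon\le1$ and $\log(1/\delta)\ge1$,

$$\rho+2\sqrt{\rho\log(1/\delta)}\le\bar\epsilon/8+\bar\epsilon/\sqrt2\le\bar\epsilon .$$

Averaging over the seeds, which are independent of the data, preserves $(\bar\epsilon,\delta)$-DP. ∎
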